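# ERROR STABILITY OF BACKPROPAGATION IN SIGMOID NETWORKS AND THE ROLE OF LINEAR SEPARABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online backpropagation is studied for sigmoid networks with squared error, distinct inputs and 0–1 targets, when the weights are unconstrained and the gradients carry worst-case errors of size ε. The method is called error-stable if the asymptotic oscillation of the training error along bounded trajectories tends to zero with ε. For inputs in $\Re^m$, one hidden layer of at least $2m+5$ units and no output threshold, error stability is shown to hold if and only if the training set is linearly separable. With a trained output threshold, separable sets remain stable, while sets in general position whose class hulls intersect without being nested are unstable. If hidden units outnumber samples and stepsizes are small, this instability can be produced from every starting point. For XOR, arbitrarily small errors then make the network pass through all sixteen Boolean functions infinitely often. With three or more hidden layers of width at least eight, every training set with at least two samples in each class is unstable. A bound $R$ on the weights limits the oscillation to a constant times $R\varepsilon$.

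**KEY WORDS.** backpropagation, error stability, linear separability, approximate stationarity.

## 1 Introduction

We study the training problem

$$\min_{x\in\Re^n} f(x)=\sum_{j=1}^K f_j(x),\qquad f_j(x)=\big(\sigma(u_j(x))-t^j\big)^2, \tag{1.1}$$

$$u_j(x)=\sum_{\nu=1}^h v_\nu\,\sigma(\langle\zeta^j,w^\nu\rangle)-\tau,\qquad \sigma(s)=\frac1{1+e^{-s}}.$$

Here $\xi^1,\dots,\xi^K\in\Re^m$ are distinct inputs, $\zeta^j=(\xi^j,-1)$, and $t^j\in\{0,1\}$ are the targets. The vector $w^\nu\in\Re^{m+1}$ contains the incoming weights and the threshold of hidden unit $\nu$, and $x$ collects all trained parameters. We treat two architectures:

- **(F)** the output threshold is fixed, $\tau=0$;
- **(T)** the output threshold $\tau$ is trained, as in [12, Section 5].

A fixed gain in the sigmoid can be removed by rescaling $x$.

Put $y_j=2t^j-1$. Sample $j$ is *misclassified* if $y_ju_j<0$. The training set is *linearly separable* if some $w$ satisfies $y_j\langle\zeta^j,w\rangle>0$ for all $j$.

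**Algorithm 1.1 (Online backpropagation with errors).** *Given $x^i$ and a stepsize $\eta_i>0$, set $x^{i,1}=x^i$,*

$$x^{i,j+1}=x^{i,j}-\eta_i\big(\nabla f_j(x^{i,j})+\delta^{i,j}\big),\quad j=1,\dots,K,\qquad x^{i+1}=x^{i,K+1}.$$

We call $\{x^i\}$ an *ε-trajectory* if $\sum_j\|\delta^{i,j}\|\le\varepsilon$ for every $i$. The usual stepsize rule is

$$\eta_i\to0,\qquad \sum_i\eta_i=\infty. \tag{1.2}$$

**Definition 1.1** *Let $\omega(\varepsilon,R)$ be the supremum of*

$$\limsup_{i\to\infty} f(x^i)-\liminf_{i\to\infty} f(x^i)$$

*over all ε-trajectories satisfying (1.2) and $\limsup\|x^i\|\le R$. Let $\omega(\varepsilon)=\sup_{R<\infty}\omega(\varepsilon,R)$. Backpropagation is **error-stable** if $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

This is a weak requirement. It ignores unbounded trajectories, and it asks only that the training error nearly settle, possibly at a poor level.

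Deterministic convergence results for backpropagation go back to [9, 10]; see [2] for errors proportional to the stepsize. Solodov and Zavriev [12] admitted persistent errors and proved attraction to the ε-stationary set on a compact feasible set. They offered this as an explanation of the observed robustness of neural network training, where the feasible set is typically a box or $\Re^n$.

Later estimates also rely on compactness. Tadić and Doucet [13] bound the oscillation of $f$ by a power of ε, with constants that depend on a compact set containing the iterates. Bolte, Le, Moulines and Pauwels [3] treat semialgebraic functions with a bounded ε-stationary set. On the negative side, Kong, Zhang and Yuan [6] give examples in which perturbations of order one prevent convergence to a minimizer. It is also known that the values along sequences with $\nabla f\to0$ can fill an interval for special polynomials (see [8]). To our knowledge, error stability for (1.1) has not been decided.

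We show that it is governed by the geometry of the data. For architecture (F) with $h\ge2m+5$ and any number of samples, $\omega(\varepsilon)\to0$ if the data are linearly separable, and $\omega(\varepsilon)\ge1$ for every $\varepsilon>0$ otherwise (Theorem 3.1). Thus stability holds exactly when no hidden layer is needed to classify the data. For $h>K$ the instability can be reached from every starting point (Theorem 3.2), and it may involve the whole training set (Corollary 4.1). These results are consistent with the theorems of [12], since all accumulation points of our oscillating trajectories are ε-stationary. They show that ε-stationarity need not restrict the training error at all.

Section 2 relates trajectories to curves in weight space. The main results are proved in Section 3. Section 4 applies them to architecture (T), to XOR, to random data and to deep networks. Section 5 quantifies the effect of bounding the weights, and Section 6 concludes.

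We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $Z_\varepsilon=\{x\mid\|\nabla f(x)\|<\varepsilon\}$. We have $f_j=\ell(y_ju_j)$ with $\ell(s)=\sigma(-s)^2$. The function $\psi(s)=-\ell'(s)=2\sigma(-s)^2\sigma(s)$ satisfies

$$\tfrac14e^{-2|s|}\le\psi(s)\le2e^{-|s|},\qquad (\ln\psi)'=1-3\sigma. \tag{1.3}$$

In particular, $\psi$ increases up to $s=-\ln2$ and decreases afterwards. With $p_j=y_j\psi(y_ju_j)$ and $z_{\nu j}=\langle\zeta^j,w^\nu\rangle$,

$$\frac{\partial f}{\partial v_\nu}=-\sum_jp_j\sigma(z_{\nu j}),\qquad \frac{\partial f}{\partial\tau}=\sum_jp_j,\qquad \nabla_{w^\nu}f=-v_\nu\sum_jp_j\sigma'(z_{\nu j})\zeta^j. \tag{1.4}$$

## 2 Admissible Curves

Upper bounds on $\omega$ will come from the following result. It is Theorem 3.1 of [12], applied on a ball large enough that no projection is active.

**Theorem 2.1** [12] *Let $\{x^i\}$ be a bounded ε-trajectory satisfying (1.2). Every limit point of $\{f(x^i)\}$ equals $f(\bar x)$ for some accumulation point $\bar x$ of $\{x^i\}$ with $\|\nabla f(\bar x)\|\le\varepsilon$.*

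Since $x^{i+1}-x^i\to0$, these limit points form an interval.

For lower bounds we construct trajectories from curves. A piecewise $C^1$ curve on a compact interval is *admissible* if $\|\dot x+\nabla f(x)\|<\varepsilon$ on each closed piece. Arcs of the gradient flow are admissible. So is any polygonal path in $Z_\varepsilon$, in either direction, if it is traversed slowly enough. Hence any two points in the same component of the open set $Z_\varepsilon$ are joined by an admissible curve.

The next two statements hold for arbitrary smooth $f_j$.

**Lemma 2.1** *Let $x(\cdot)$ be a bounded Lipschitz curve with $\|\dot x+\nabla f(x)\|\le\varepsilon'<\varepsilon$ almost everywhere. There is $\bar\eta>0$ such that, for every $s$ and every $\eta\le\bar\eta$, one iteration with stepsize $\eta$ and errors of total size at most ε can take $x(s)$ to $x(s+\eta)$. The number $\bar\eta$ depends on the curve only through $\varepsilon-\varepsilon'$ and bounds on $\|x\|$ and $\|\dot x\|$.*

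**Proof.** Use no error in the first $K-1$ minor steps. Then $x^{i,1},\dots,x^{i,K}$ lie within $O(\eta)$ of $x(s)$. The error required in the last minor step is

$$\frac{x(s)-x(s+\eta)}\eta-\sum_j\nabla f_j(x^{i,j})=-\frac1\eta\int_s^{s+\eta}\big(\dot x+\nabla f(x)\big)+O(\eta).$$

Its norm is at most $\varepsilon'+O(\eta)$. ∎

**Corollary 2.1** *If $x$ and $x'$ are joined by a path in $Z_\varepsilon\cap\{\|\cdot\|<R\}$, then $\omega(\varepsilon,R)\ge|f(x)-f(x')|$.*

**Proof.** The path can be taken polygonal. Traverse it slowly back and forth, and apply Lemma 2.1 with small stepsizes satisfying (1.2). The iterates accumulate at both endpoints. ∎

## 3 Stability and Instability of Backpropagation with One Hidden Layer

A *certificate* is a nonzero vector $c\in\Re^K_+$ such that

$$\sum_jc_jy_j\zeta^j=0. \tag{3.1}$$

By Gordan's theorem, a certificate exists if and only if the training set is not linearly separable.

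**Definition 3.1** *In architecture (F), sample $k$ is **exposed** if there are a certificate $c$ with $c_k>0$ and an affine function $a$ on $\Re^m$ such that*

$$a(\xi^k)<a(\xi^j)\quad\text{for all } j\in J:=\operatorname{supp}c\setminus\{k\}.$$

*In architecture (T), we require in addition a sample $l$ with $y_l=-y_k$ and no input strictly between $\xi^k$ and $\xi^l$. The inequalities are then imposed for $J:=\operatorname{supp}c\setminus\{k,l\}$, and one of the following must hold:*

$$\text{(T1)}\ \ c_l=0,\ \ a(\xi^l)<a(\xi^k);\qquad\qquad \text{(T2)}\ \ c_l>0,\ \ a(\xi^l)=a(\xi^k).$$

*The set of exposed samples is denoted by $E$.*

In architecture (F), every vertex of $\operatorname{conv}\{\xi^j\mid c_j>0\}$ is exposed. So in that case $E\ne\emptyset$ exactly when the data are not separable.

The next lemma is the main construction. One hidden unit is almost switched off at sample $k$ and is given a very large outgoing weight. That weight controls $u_k$, although its partial derivative is tiny. The incoming weights of the unit would normally have a gradient of order one. We cancel this gradient by leaving tiny residuals on the other samples of a certificate.

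**Lemma 3.1** *Let $k\in E$ and $h\ge\min\{K,2m+5\}$. There are $\rho\in(0,1)$, $C>0$ and a set of samples $S\not\ni k$ such that, for every large $T$, some continuous curve $x_T:\Re\to\Re^n$ satisfies*

1. *$\|\nabla f(x_T(s))\|\le Ce^{-\rho T}$ for all $s$;*
2. *$\|x_T(s)\|\le Ce^{5T}(1+|s|)$ for all $s$;*
3. *$|p_j(x_T(s))|\le\psi(s)$ and $|u_j(x_T(s))|\ge(|s|-\ln8)/2$ for all $s$ and $j$;*
4. *the set of misclassified samples is $S$ for $s\ge4$, and $S\cup\{k\}$ for $s\le-4$.*

*If $h\ge K$, the set $S\not\ni k$ can be prescribed arbitrarily.*

**Proof.** All constants are independent of $T$ and $s$. In architecture (F), terms involving $l$ or $\tau$ are omitted.

Keeping $c_k$ and $c_l$ fixed and applying Carathéodory's theorem for cones, we may assume $|J|\le m+1$. After shifting $a$ and multiplying it by a positive number, we have for some $\rho\in(0,1)$

$$a(\xi^k)=-1,\qquad |a(\xi^j)|\le1-\rho\ \ (j\in J),\qquad a(\xi^l)\le-1-\rho\ \text{ in case (T1)}. \tag{3.2}$$

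Put $\gamma=e^{-\rho T}$. Samples outside $J\cup\{k,l\}$ are called *passive*. The incoming weights constructed below do not depend on $s$ and have norm $O(T)$.

*Step 1: the first hidden unit.* Choose $w^1$ so that

$$z_j:=z_{1j}=Ta(\xi^j)+b(\xi^j).$$

In cases (F) and (T1), take $b=0$. In case (T2), take an affine function $b$, with coefficients bounded in $T$, such that $b(\xi^k)=0$ and $b(\xi^l)=\ln(c_l/c_k)+\gamma$. Define

$$q_j=\frac{c_j\,\sigma'(z_k)}{c_k\,\sigma'(z_j)}\qquad(j\in\operatorname{supp}c), \tag{3.3}$$

and set $q_l=1-\gamma$ in case (T1).

Recall that $\sigma'(z)=e^{-|z|}(1+e^{-|z|})^{-2}$. In case (T2) this gives $q_l=e^{-\gamma}(1+O(e^{-T}))$, where $e^{-T}=o(\gamma)$. Hence, for large $T$,

$$q_k=1,\qquad 1-2\gamma\le q_l<1,\qquad C^{-1}e^{-T}\le q_j\le C\gamma<1\quad(j\in J). \tag{3.4}$$

Let $\Delta=\sigma(z_k)-\sigma(z_l)$. In case (T2), $|b(\xi^l)|\ge\gamma$ for large $T$. Therefore

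$$|\Delta|\ge C^{-1}e^{-T}\ \text{ in cases (F), (T1)},\qquad |\Delta|\ge C^{-1}\gamma e^{-T}\ \text{ in case (T2)}. \tag{3.5}$$

*Step 2: the other hidden units.* Order the samples by a linear functional $g$ that takes distinct values on the inputs and makes $k$ and $l$ adjacent. To obtain $g$ in architecture (T), take a functional that is constant on the line through $\xi^k,\xi^l$ and avoids this constant at all inputs off the line. A small generic perturbation then works, because no input lies between $\xi^k$ and $\xi^l$.

Divide the ordered samples into consecutive blocks. The *central* block is $\{k,l\}$, and each $j\in J$ is a block by itself. If $h\ge K$, each passive sample is also a block by itself. Otherwise each maximal run of passive samples is a block. The number $N$ of noncentral blocks is at most $K-1$ in the first case, and at most $2|J|+2\le2m+4$ in the second. Thus $N+1\le h$.

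For each noncentral block, consider the indicator of that block together with all blocks beyond it, as seen from the central block. It is obtained by thresholding $g$ or $-g$. Assign to it a hidden unit with the corresponding signs and with $|z_{\nu j}|\ge8T$ for all $j$. We call these $N$ units *step units*. Any remaining unit gets $z_{\nu j}=-8T$ for all $j$, and $v_\nu=0$.

*Step 3: the outgoing weights.* Set $\mu_k(s)=s$. For $j\in J\cup\{l\}$, let $\mu_j(s)$ solve

$$\psi(\mu_j)=q_j\psi(s).$$

Since $0<q_j<1$, there is one continuous solution above $-\ln2$ and one below. We fix either branch. By (1.3),

$$|\mu_j(s)|\le2|s|+\ln(8/q_j). \tag{3.6}$$

Prescribe $u_j=y_j\mu_j(s)$ for $j\in J\cup\{k,l\}$, so that $p_j=y_jq_j\psi(s)$ for these samples. For one representative of each passive block, prescribe $u_j=\pm e^{3T}(1+|s|)$ with a fixed sign.

These conditions form a square linear system for $v_1$, $\tau$ and the outgoing weights of the step units. Suppose first that the step units are exact indicators. They vanish on the central block, so $v_1=(u_k-u_l)/\Delta$. The equation for $k$ then determines $\tau$, and the remaining system is triangular with unit diagonal. The inverse of this idealized matrix thus has norm at most $C/|\Delta|\le Ce^{2T}$.

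The true matrix differs from the idealized one by $O(e^{-8T})$, so it is invertible with the same bound. This defines a continuous curve $x_T(s)$. The right-hand side has norm at most $Ce^{3T}(1+|s|)$, which proves assertion 2.

By assertion 2, replacing the step units with exact indicators changes each $u_j$ by $O(e^{-3T}(1+|s|))$. By (3.4) and (3.6), $|u_k|+|u_l|\le C(1+|s|)$. Consequently

$$|v_1|\le C(1+|s|)/|\Delta|. \tag{3.7}$$

It follows that the values $u_j$ within a passive block differ by at most $Ce^{2T}(1+|s|)$. All of them therefore have the sign of the representative, and modulus at least $\frac12e^{3T}(1+|s|)$. By (1.3), for large $T$,

$$|p_j|\le e^{-3T}\psi(s)\quad\text{for every passive }j. \tag{3.8}$$

We now have $|p_j|\le\psi(s)$ for all $j$, and (1.3) gives the rest of assertion 3. For $|s|\ge4$ it yields $|\mu_j|>\ln2$, so the sign of $\mu_j$, $j\ne k$, is determined by its branch. This proves assertion 4. If $h\ge K$, the branches and the passive signs can be chosen to give any $S$.

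*Step 4: the gradient.* We use (1.4), (3.4) and (3.8). In architecture (T),

$$\partial f/\partial\tau=y_k(1-q_l)\psi(s)+O(\gamma)=O(\gamma).$$

Every hidden unit has value $O(e^{-T})$ at samples $k$ and $l$, and $p_j=O(\gamma)$ at all other samples. Hence $\partial f/\partial v_\nu=O(\gamma)$ for all $\nu$.

The function $(1+|s|)\psi(s)$ is bounded. So for $\nu\ne1$,

$$\|\nabla_{w^\nu}f\|\le Ce^{5T}(1+|s|)\,\psi(s)\,e^{-8T}=O(\gamma).$$

For the first unit, (3.1) and (3.3) give the exact cancellation

$$\sum_{j\in\operatorname{supp}c}p_j\sigma'(z_j)\zeta^j=\frac{\psi(s)\sigma'(z_k)}{c_k}\sum_jc_jy_j\zeta^j=0.$$

The passive samples add $O(e^{-3T}\psi(s))$ to this sum. In case (T1), sample $l$ adds $O(\gamma e^{-T}\psi(s))$. By (3.5), both terms are $O(\gamma|\Delta|\psi(s))$. Now (3.7) gives $\|\nabla_{w^1}f\|=O(\gamma)$, which proves assertion 1. ∎

We can now state the main result. The use of a separating vector in part (a) follows the analysis of exact stationary points by Gori and Tesi [5].

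**Theorem 3.1** *The following hold in both architectures.*

*(a) If the training set is linearly separable, backpropagation is error-stable for every $h$.*

*(b) If $E\neq\emptyset$ and $h\ge\min\{K,2m+5\}$, then $\omega(\varepsilon)\ge1$ for every $\varepsilon>0$. Moreover, there is $\beta>0$ such that $\omega(\varepsilon,\varepsilon^{-\beta})\ge1/2$ for all small ε.*

*In particular, in architecture (F) with $h\ge\min\{K,2m+5\}$, backpropagation is error-stable if and only if the training set is linearly separable.*

**Proof.** (a) Let $\Lambda$ be the set of limits of $f$ along sequences, bounded or not, on which $\nabla f\to0$. We show that $\Lambda$ is finite.

Take such a sequence. After passing to a subsequence, we may assume that

- each $u_j$ has a limit $\bar u_j\in[-\infty,\infty]$;
- each indicator $\chi_{\nu j}$ of the event $z_{\nu j}>0$ is constant;
- each $v_\nu$ either tends to zero or stays bounded away from zero.

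Let $I$ be the set of units of the latter kind, and let $A=\{j\mid\bar u_j\text{ is finite}\}$. Then $p_j\to\bar p_j$, where $\bar p_j\ne0$ exactly for $j\in A$.

Choose $\bar w$ with $y_j\langle\zeta^j,\bar w\rangle\ge1$ for all $j$. Since $p_j$ has the sign of $y_j$, (1.4) gives

$$|v_\nu|\sum_j|p_j|\,\sigma'(z_{\nu j})\le|\langle\nabla_{w^\nu}f,\bar w\rangle|\to0.$$

Also $|\sigma(z_{\nu j})-\chi_{\nu j}|\le2\sigma'(z_{\nu j})$. Therefore

$$v_\nu\big(\sigma(z_{\nu j})-\chi_{\nu j}\big)\to0\qquad\text{for all }\nu\text{ and all }j\in A. \tag{3.9}$$

Let $L\subset\Re^A$ be spanned by the vectors $(\chi_{\nu j})_{j\in A}$, $\nu\in I$, together with the vector of ones in architecture (T). By (3.9), the distance from $(u_j)_{j\in A}$ to $L$ tends to zero. Thus $\bar u_A\in L$.

For $\nu\in I$ and $j\in A$, (3.9) also gives $\sigma(z_{\nu j})\to\chi_{\nu j}$. Passing to the limit in $\partial f/\partial v_\nu$, and in $\partial f/\partial\tau$ if $\tau$ is trained, we obtain $\bar p_A\perp L$. Hence $\bar u_A$ is a critical point of the restriction to $L$ of

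$$\Phi_A(u)=\sum_{j\in A}\ell(y_ju_j).$$

The limit of $f$ is $\Phi_A(\bar u_A)$ plus an integer between $0$ and $K$.

There are finitely many pairs $(A,L)$, since $L$ is spanned by 0–1 vectors. For each pair, the critical values form a null set by Sard's theorem. They also form a finite union of points and intervals, because the real exponential field is o-minimal [15]. So $\Lambda$ is finite.

Let $\kappa>0$ be smaller than half of every gap in $\Lambda$. Since $0\le f\le K$, there is $\varepsilon>0$ such that $\|\nabla f(x)\|\le\varepsilon$ forces $f(x)$ to lie within $\kappa$ of $\Lambda$. By Theorem 2.1, the interval of limit points of $\{f(x^i)\}$ then lies within $\kappa$ of a single element of $\Lambda$. Thus $\omega(\varepsilon)\le2\kappa$.

(b) By assertions 3 and 4 of Lemma 3.1,

$$f(x_T(-s))-f(x_T(s))\to1\quad\text{as }s\to\infty,$$

uniformly in $T$. For large $T$ the curve lies in $Z_\varepsilon$, and Corollary 2.1 gives $\omega(\varepsilon)\ge1$. For the second claim, fix $s$ so that the difference is at least $1/2$, and choose $T$ by $Ce^{-\rho T}=\varepsilon/2$. By assertion 2, any $\beta>5/\rho$ works. ∎

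The trajectories in part (b) start at specially constructed weights. We next show that for $h\ge K+1$ the starting point is irrelevant.

Write $\varphi(w)=(\sigma(\langle\zeta^j,w\rangle))_{j=1}^K$. These vectors span $\Re^K$, since their limits include the indicators of $K$ strictly nested nonempty sets of samples. By analyticity, $K$ generic ones are linearly independent.

Let $U_S$ be the open set of weights with $y_ju_j<0$ for $j\in S$ and $y_ju_j>0$ for $j\notin S$. By (1.4), there is $C_0$ such that

$$\|\nabla f(x)\|\le Q(x):=C_0(1+\|v\|_1)\|p\|_\infty.$$

For fixed ε, define the *plateau*

$$P_S=\{x\in U_S\mid Q(x)<\varepsilon,\ \ |u_j(x)|\ge2\ \text{for all }j\}\subset Z_\varepsilon.$$

The exchange of units in the next proof is a known device [11, 14].

**Lemma 3.2** *If $h\ge K+1$, then $P_S$ is nonempty and path-connected. If $S\ne\emptyset$, it contains a point with $f<|S|$.*

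**Proof.** We first join two points $x,x'\in U_S$ within $U_S$. Since $U_S$ is open, we may assume that any $K$ of their $2h$ vectors $\varphi(w)$ are independent. Treat the units one at a time. The other $h-1$ units span $\Re^K$, so $v$ can be changed linearly, with $u$ fixed, until $v_\nu=0$. Then $w^\nu$ can be moved to its value in $x'$. When all units have been moved, interpolate $(v,\tau)$ linearly. The signs of the $u_j$ never change.

Let $D_r$ multiply $(v,\tau)$, and hence $u$, by $r\ge1$. By (1.3), $r\psi(r\mu)$ is nonincreasing in $r\geq1$ whenever $|\mu|\ge2$. So $D_r$ maps $P_S$ into itself. It also maps any compact subset of $U_S$ into $P_S$ when $r$ is large. To join $x,x'\in P_S$, scale both up and use the image under $D_r$ of a path in $U_S$.

Finally, choose weights with $y_ju_j=-1$ on $S$ and $y_ju_j=1$ elsewhere. For large $r$ their image under $D_r$ lies in $P_S$, and there

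$$f=|S|\big(1-\sigma(-r)\big)^2+(K-|S|)\,\sigma(-r)^2.$$

This is less than $|S|$ if $S\ne\emptyset$ and $r$ is large. ∎

The next proof borrows the $\ell_1$ penalty and the insertion of a unit from [1]. The penalty is only an auxiliary function and does not enter the algorithm.

**Lemma 3.3** *If $h\ge K+1$, then every $x^0\in\Re^n$ is joined to $P_\emptyset$ by an admissible curve.*

**Proof.** Let $\mathcal R$ be the set of endpoints of admissible curves starting at $x^0$. It is invariant under the gradient flow, and it contains every component of $Z_\varepsilon$ that it meets. For $0<\lambda<\varepsilon/(4\sqrt h)$, put

$$H=f+\lambda\|v\|_1,\qquad H_\lambda=\inf_{\mathcal R}H,\qquad f_*=\inf_{\mathcal R}f.$$

Then $H_\lambda\to f_*$ as $\lambda\to0$.

We claim that for some $\vartheta\in(0,\lambda]$,

$$x\in\mathcal R,\quad H(x)<H_\lambda+\vartheta\quad\Longrightarrow\quad\|\nabla f(x)\|<4\lambda\sqrt h. \tag{3.10}$$

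On $\{H\le H_\lambda+\lambda\}$ the vector $v$ is bounded, and the Hessian of $f$ is bounded wherever $v$ is bounded. Hence there is $r>0$ such that, if a point of this set has $\|\nabla f\|\ge4\lambda\sqrt h$, then $\|\nabla f\|\ge2\lambda\sqrt h$ on the ball of radius $r$ around it. Since $f\ge0$, the gradient flow from that point leaves the ball. The penalty is Lipschitz with modulus $\lambda\sqrt h$, so $H$ drops by at least $\lambda\sqrt h\,r$ on the way. This proves (3.10) with $\vartheta=\min\{\lambda,\lambda\sqrt h\,r\}$.

Consider any continuous path that starts in $\mathcal R$ and satisfies $H<H_\lambda+\vartheta$ throughout. Then $\|\nabla f\|<4\lambda\sqrt h$ along the whole path. Otherwise the first point of equality would be connected to the start within $Z_\varepsilon$. It would then belong to $\mathcal R$, contradicting (3.10).

Choose $x_\lambda\in\mathcal R$ with $H(x_\lambda)<H_\lambda+\vartheta$. Since $h>K$, its vectors $\varphi(w^\nu)$ are linearly dependent. If no $v_\nu$ is zero, move $v$ along a dependence, in a direction in which $\|v\|_1$ does not increase, until some $v_\nu$ vanishes. Then move $w^\nu$ to an arbitrary $w$. Along this path $u$ is constant and $H$ does not increase. The formula for $\partial f/\partial v_\nu$ therefore gives

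$$|\langle p(x_\lambda),\varphi(w)\rangle|<4\lambda\sqrt h\qquad\text{for all }w.$$

As the vectors $\varphi(w)$ span $\Re^K$, we get $\|p(x_\lambda)\|\le C\lambda$ with $C$ independent of $\lambda$.

At $x_\lambda$ we also have $\lambda\|v\|_1\le H_\lambda+\lambda-f_*\to0$. Thus, as $\lambda\to0$,

$$Q(x_\lambda)\to0,\qquad \min_j|u_j(x_\lambda)|\to\infty,\qquad f(x_\lambda)\to f_*.$$

Consequently $f_*$ is an integer, and for small $\lambda$ the point $x_\lambda$ lies in a plateau $P_S$ with $|S|=f_*$. By Lemma 3.2, $P_S\subset\mathcal R$. If $S$ were nonempty, $P_S$ would contain a point with $f<f_*$. Hence $S=\emptyset$. ∎

**Theorem 3.2** *Let $h\ge K+1$, in either architecture. For every $x^0\in\Re^n$, $\varepsilon>0$ and $\kappa>0$ there is $\bar\eta>0$ with the following property. For any stepsizes $0<\eta_i\le\bar\eta$ with $\sum\eta_i=\infty$, there is a bounded ε-trajectory from $x^0$ such that, for each $S\subset E$, infinitely many iterates satisfy*

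$$f_j(x^i)>1-\kappa\quad(j\in S),\qquad f_j(x^i)<\kappa\quad(j\notin S). \tag{3.11}$$

*All accumulation points of this trajectory lie in $Z_\varepsilon$.*

**Proof.** Let $k\in E\setminus S$. For large $T$, the curve of Lemma 3.1 lies in $Z_\varepsilon$. By assertions 2–4 of that lemma, it belongs to $P_S$ for large positive $s$ and to $P_{S\cup\{k\}}$ for large negative $s$. By Lemma 3.2, all plateaus $P_S$ with $S\subset E$ therefore lie in one component of $Z_\varepsilon$.

Using the scaling $D_r$, choose in each of them a point satisfying (3.11). Join these points by a closed admissible curve in $Z_\varepsilon$. By Lemma 3.3, an admissible curve leads from $x^0$ to this loop. Follow it, repeat the loop forever, and apply Lemma 2.1. For small $\bar\eta$, on every lap the iterates pass close enough to each chosen point to satisfy (3.11). ∎

## 4 Important Special Cases

We first identify exposed samples for architecture (T). The inputs are in *general position* if any $m+1$ or fewer of them are affinely independent. The *class hulls* are the convex hulls of the inputs with target 0 and with target 1.

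**Lemma 4.1** *Let the inputs be in general position.*

*(a) If the class hulls intersect and neither contains the other, then $E\ne\emptyset$ in architecture (T).*

*(b) If $m\ge2$ and every straight line misses the convex hull of some nonseparable subset of the samples, then all samples are exposed, in both architectures.*

**Proof.** In general position, the vectors $\zeta^j$ in the support of a certificate span $\Re^{m+1}$. Any further samples can thus be added to the support with small positive coefficients, after a small correction of the existing ones. For $m\ge2$, no three inputs are collinear.

(a) Let $m\ge2$, and take a certificate with full support. The convex hull of all inputs has vertices of both classes. Its graph is connected, so some edge joins vertices $\xi^k,\xi^l$ of opposite classes. An affine function minimized exactly on this edge gives (T2).

For $m=1$, the leftmost and rightmost samples have opposite classes. Let $k$ be the leftmost sample in the class of the rightmost one, and let $l$ be its left neighbor. Since the hulls intersect, a sample of the class of $l$ lies between $k$ and the rightmost sample. This sample, $k$ and the rightmost sample support a certificate, and (T1) holds.

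(b) Given $k$, take any $l$ of the opposite class. Choose a nonseparable subset whose hull misses the line through $\xi^k,\xi^l$. Some affine function is constant on this line and larger on that hull. Adding $k$ and $l$ to a certificate of the subset gives (T2). Since $\xi^k$ is a vertex of the hull of the new support, $k$ is also exposed in architecture (F). ∎

Under the hypotheses of part (a), Theorem 3.1 shows that the network of [12] with $h\ge2m+5$ is not error-stable. In the following cases the instability affects every sample.

**Corollary 4.1** *In either architecture, all samples are exposed*

1. *for the XOR problem on $\{0,1\}^2$;*
2. *almost surely for all large $K$, if $m\ge2$, the samples are independent and identically distributed, the inputs have a density, and each class has positive probability in every nonempty open subset of some ball.*

*In these cases, if $h\ge K+1$, the trajectory of Theorem 3.2 (with $\kappa<1/4$) realizes each of the $2^K$ labelings of the inputs infinitely often.*

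**Proof.** For XOR, $c=(1,1,1,1)$ is a certificate. Every input is a vertex of the square, and every side gives (T2).

In case 2, general position holds almost surely. Inside the given ball choose three small balls that no single line meets. Almost surely, each of them eventually contains a sample of class 1 inside a simplex of samples of class 0. Then Lemma 4.1(b) applies. ∎

In deep networks, separability of the data no longer helps. Definition 1.1 applies without change to a fully connected sigmoid network with several hidden layers and the output unit of (1.1).

**Theorem 4.1** *Suppose the network has $d\ge3$ hidden layers, each of width at least 8, and each class has at least two samples. Then $\omega(\varepsilon)\ge1$ for every $\varepsilon>0$.*

**Proof.** Select two samples from each class. We first build layers $1,\dots,d-1$ from exact threshold units, all with nonzero arguments on the training set.

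The indicator of a selected sample is the difference of two threshold functions of a generic linear functional. This uses eight units of the first layer. Three units of the second layer can therefore send the selected samples of class 0 to $(0,0,0)$ and $(1,1,0)$, those of class 1 to $(1,0,0)$ and $(0,1,0)$, and all other samples to $(0,0,1)$. Layers $3,\dots,d-1$ copy these codes, and unused units output 0.

The last hidden layer and the output unit form a network of type (1.1) on at most five codes. The first four form an XOR configuration and are exposed. Apply Lemma 3.1 with the XOR certificate, so that the fifth code is passive. Estimate (3.8) holds for either target. The lemma and its proof thus remain valid when this code is repeated with arbitrary targets. Given $\kappa>0$, we obtain a compact arc of upper weights on which the gradient with respect to those weights has norm below $\varepsilon/2$, and on which $f$ varies by more than $1-\kappa$.

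Now use sigmoids in the lower layers, and multiply their weights and thresholds by $r$. As $r\to\infty$, the outputs of layer $d-1$ converge to the codes. Their derivatives with respect to the lower weights tend to zero, since each term in the chain rule contains an exponentially small factor $\sigma'$ and at most $d$ factors of order $r$. For large $r$, the arc therefore lies in $Z_\varepsilon$ for the whole network, and $f$ still varies on it by more than $1-\kappa$. Apply Corollary 2.1 and let $\kappa\to0$. ∎

## 5 Backpropagation With Bounded Weights

By Theorem 3.1(b), weights of size polynomial in $1/\varepsilon$ suffice for instability. Weights of order at least $1/\varepsilon$ are also necessary. The proof is a standard curve selection argument in the manner of Kurdyka [7].

**Theorem 5.1** *For any of the networks considered above, $\omega(\varepsilon,R)\le CR\varepsilon$, where $C$ depends only on the architecture and on $K$.*

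**Proof.** By Theorem 2.1, it suffices to bound the measure of

$$Y=f\big(\{x\mid\|x\|\le R,\ \|\nabla f(x)\|\le\varepsilon\}\big).$$

All objects here are definable in the real exponential field, which is o-minimal [15]. By definable choice [4], for each $s\in Y$ we can select a point $x(s)$ with

$$f(x(s))=s,\qquad\|x(s)\|\le R,\qquad\|\nabla f(x(s))\|\le\varepsilon,$$

definably in $s$, $R$, ε and the data.

By cell decomposition [4], $Y$ splits into at most $N$ points and open intervals, on each of which $x(\cdot)$ is $C^1$ with monotone coordinates. The number $N$ does not depend on $R$, ε or the data. On each interval,

$$1=\langle\nabla f(x(s)),\dot x(s)\rangle\le\varepsilon\|\dot x(s)\|,$$

and the curve has length at most $2nR$. Thus $Y$ has measure at most $2NnR\varepsilon$. ∎

**Remark 5.1.** The oscillation therefore vanishes with ε if $R=o(1/\varepsilon)$, and the exponent 1 cannot be raised in general. Take architecture (F) with $h\ge3$, inputs $0,\,1,\,1+\kappa$, where $0<\kappa<1$, and targets $1,0,1$. Then $c=(\kappa,1+\kappa,1)$ is a certificate, and (3.2) holds for the first sample with $a(\xi)=\xi-1$ and $\rho=1-\kappa$. There are no passive samples, so Step 3 of Lemma 3.1 gives $\|x_T(s)\|=O(Te^T)$ for bounded $s$. Hence $\omega(\varepsilon,\varepsilon^{-\beta})\ge1/2$ for every $\beta>1/(1-\kappa)$ and all small ε.

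## 6 Concluding Remarks

Compactness is essential to the stability theory of backpropagation begun in [12]. For unconstrained weights, one hidden layer of at least $2m+5$ units and no output threshold, error stability is equivalent to linear separability. When it fails, no fixed positive accuracy of the gradients guarantees that the training error settles, even along bounded trajectories.

Our errors are worst-case, and we make no claim about random errors. For a trained output threshold, we have not classified the nonseparable sets without exposed samples. In general position these can occur only when one class hull contains the other. Networks with exactly two hidden layers are also not covered.
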